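\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bib}{\par\noindent\hangindent 25pt}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Large Deviations of Scaled Eigenvalues for Long Products of Matrices from the Spherical Ensemble}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Take the product of $m_n$ independent $n\times n$ matrices from the spherical ensemble, and scale each eigenvalue by keeping its argument and taking the $m_n$-th root of its modulus. Chang and Qi (2017) showed that the empirical distribution of the scaled eigenvalues has the same limit, the uniform law on the Riemann sphere, for every sequence $m_n$. We show that the probability of a deviation from this limit does depend on $m_n$. Assuming that $m_n\to\infty$ and $m_n/n\to\gamma\in[0,\infty]$, we prove a full large deviation principle. For $\gamma=0$ the speed is $n^2/m_n$, and the rate function is a quadratic transport cost along the parallels of the sphere. For $0<\gamma<\infty$ the speed is $n$, and the rate function is the cost of a Schr\"odinger bridge for Brownian motion run along the parallels for time $\gamma$. For $\gamma=\infty$ it is a constrained relative entropy. In each regime we also find the exponential rate of the probability that a given sector contains no eigenvalue, and the limiting distribution conditioned on this event.
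}

\section{Introduction}\label{intro}

Products of random matrices are classically studied in two limits. With a fixed size and many factors they lead to Lyapunov exponents, and with a fixed number of large factors they lead to the limit laws of random matrix theory. The passage from one limit to the other can be examined in models where the joint density of the eigenvalues is known.

One such model is built from the spherical ensemble, the law of $\mathbf A^{-1}\mathbf B$ for independent $n\times n$ matrices $\mathbf A,\mathbf B$ with i.i.d.\ standard complex normal entries. Let $\mathbf X_1,\dots,\mathbf X_m$ be independent matrices with this law. The eigenvalues $\mathbf z_1,\dots,\mathbf z_n$ of $\mathbf X_1\cdots\mathbf X_m$ have joint density proportional to
\begin{equation}\label{jpdf}
\prod_{j<k}|z_j-z_k|^2\prod_{k=1}^n w_m(z_k),
\end{equation}
where
\begin{equation}\label{weight}
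w_1(z)=\frac1{(1+|z|^2)^{n+1}},\qquad w_{k+1}(z)=\int_0^\infty w_k(z/r)\,w_1(r)\,\frac{dr}r .
\end{equation}
See Krishnapur (2009) for $m=1$, and Adhikari {\it et al.} (2016) and Zeng (2016) for general $m$.

For fixed $m$, the limiting spectral distribution was found by G\"otze, K\"osters and Tikhomirov (2015) and Zeng (2016). Using a method of Jiang and Qi (2019), Chang and Qi (2017) allowed $m=m_n$ to be arbitrary. With $\boldsymbol\theta_j=\arg\mathbf z_j$, they proved that
\begin{equation}\label{mun}
\mu_n=\frac1n\sum_{j=1}^n\delta_{(\boldsymbol\theta_j,\,|\mathbf z_j|^{1/m_n})}
\end{equation}
almost surely converges weakly to
\begin{equation}\label{mu}
\mu=\sigma\otimes\nu,\qquad \sigma(d\theta)=\frac{d\theta}{2\pi},\qquad \nu(dr)=\frac{2r\,dr}{(1+r^2)^2}.
\end{equation}
Under stereographic projection $\mu$ is the uniform law on the sphere. It carries no trace of $m_n$.

Later work has located the effect of $m_n$ in extreme and local statistics. Chang, Li and Qi (2018) studied the spectral radius of this product. Liu and Wang (2019) proved that its local correlation functions, and those of other products, undergo a transition when $m_n$ is of order $n$. Ma and Meng (2026) described the corresponding transition for the rightmost eigenvalue of Ginibre products. Large deviations of the whole empirical distribution are well understood for a single matrix, where the speed is $n^2$ and the rate function is a logarithmic energy. See Ben Arous and Zeitouni (1998) for the real Ginibre ensemble and Hardy (2012) for the spherical ensemble. We know of no such result for \eqref{mun} with $m_n\to\infty$.

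In this paper we ask how unlikely it is that $\mu_n$ is close to a measure other than $\mu$. We answer the question whenever $m_n\to\infty$, however slowly or quickly, and $m_n/n$ has a limit in $[0,\infty]$. The cheapest deviations move the scaled eigenvalues along the parallels of the sphere. At the level of large deviations, the eigenvalues behave like $n$ independent particles that start evenly spread over the unit sphere and diffuse along their parallels for time $m_n/n$.

\section{Main Results}\label{main}

Let $\T=\R/2\pi\mathbb Z$ and $S=\T\times[0,\infty]$. We regard $\mu_n$ as a random element of the compact space $\mathcal P(S)$ of probability measures on $S$, with the weak topology. Let $\M$ be the set of $\rho\in\mathcal P(S)$ whose radial marginal is $\nu$. For $\rho\in\M$ write $\rho(d\theta,dr)=\rho_r(d\theta)\nu(dr)$. Stereographic projection maps the circle $|z|=r$ to a parallel of the unit sphere with radius
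\[
a(r)=\frac{2r}{1+r^2}.
\]

We define a rate function $I_\gamma$ for each $\gamma\in[0,\infty]$. Let $W_2$ be the quadratic Wasserstein distance on $\T$ for the arc-length metric. Set
\begin{equation}\label{I0}
I_0(\rho)=\frac12\int a(r)^2\,W_2(\sigma,\rho_r)^2\,\nu(dr),\qquad \rho\in\M,
\end{equation}
and $I_0=\infty$ outside $\M$. Thus $2I_0(\rho)$ is the least mean squared distance needed to transport $\mu$ to $\rho$ along parallels.

For $t>0$ let $p_t(\theta)=\sum_{\ell\in\mathbb Z}e^{-t\ell^2/2}e^{i\ell\theta}$ be the heat kernel on $\T$, and let $p_\infty=1$. For $0<\gamma\le\infty$ define a Markov kernel on $S$ by
\[
P_\gamma g(\theta,r)=\int_\T g(\theta',r)\,p_{\gamma/a(r)^2}(\theta'-\theta)\,\sigma(d\theta'),
\]
where $\gamma/0=\infty$. It describes standard Brownian motion along a parallel, run for time $\gamma$. Let $R_\gamma(d\zeta,d\zeta')=\mu(d\zeta)P_\gamma(\zeta,d\zeta')$, a symmetric probability measure on $S\times S$. With $H$ denoting relative entropy, set
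\begin{equation}\label{Ig}
I_\gamma(\rho)=\min\big\{H(Q\,|\,R_\gamma):\ Q\in\mathcal P(S\times S)\mbox{ has marginals }\mu\mbox{ and }\rho\big\}.
\end{equation}
The minimum is attained by compactness and lower semicontinuity. Since $P_\gamma$ preserves $r$, again $I_\gamma=\infty$ outside $\M$. For $\gamma=\infty$ the best $Q$ makes the two angles independent given $r$, so that
\[
I_\infty(\rho)=H(\rho\,|\,\mu),\qquad\rho\in\M .
\]

\begin{theorem}\label{thm1}
Assume that $m_n\to\infty$ and $m_n/n\to\gamma\in[0,\infty]$. Let $\tau_n=n^2/m_n$ if $\gamma=0$, and $\tau_n=n$ if $\gamma>0$. Then $\mu_n$ satisfies the large deviation principle with speed $\tau_n$ and good rate function $I_\gamma$. That is, for closed $\mathcal F$ and open $\mathcal O$ in $\mathcal P(S)$,
\[
\limsup_{n\to\infty}\frac{\log\PP(\mu_n\in\mathcal F)}{\tau_n}\le-\inf_{\mathcal F}I_\gamma,\qquad
\liminf_{n\to\infty}\frac{\log\PP(\mu_n\in\mathcal O)}{\tau_n}\ge-\inf_{\mathcal O}I_\gamma .
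\]
\end{theorem}

Our second result concerns an event that does not involve the scaling. Fix $\alpha\in(0,\pi)$, let $A=[\alpha,2\pi-\alpha]\subset\T$, and regard $1_A$ also as a function on $S$. Let $\Omega_n$ be the event that all $\boldsymbol\theta_j$ lie in $A$, so that a sector of opening $2\alpha$ contains no eigenvalue. The corresponding set of measures has empty interior, and Theorem~\ref{thm1} alone gives no lower bound for $\PP(\Omega_n)$.

\begin{theorem}\label{thm2}
Under the assumptions of Theorem~\ref{thm1},
\[
\lim_{n\to\infty}\frac{\log\PP(\Omega_n)}{\tau_n}=
\begin{cases}
-\dfrac{\alpha^3}{9\pi},&\gamma=0,\\[8pt]
\displaystyle\int\log P_\gamma1_A\,d\mu,&0<\gamma\le\infty.
\end{cases}
\]
Conditionally on $\Omega_n$, the measure $\mu_n$ converges weakly in probability to
\[
\rho^*=
\begin{cases}
\Big(1_A\,\sigma+\dfrac\alpha{2\pi}(\delta_\alpha+\delta_{-\alpha})\Big)\otimes\nu,&\gamma=0,\\[8pt]
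1_A\,P_\gamma\Big(\dfrac1{P_\gamma1_A}\Big)\,\mu,&0<\gamma\le\infty.
\end{cases}
\]
\end{theorem}

\noindent{\bf Remark 1.} For $\alpha=\pi/2$, $\PP(\Omega_n)$ is the probability that the product is stable, in the sense that all its eigenvalues have negative real part. If $m_n\to\infty$ and $m_n=o(n)$, this probability is
\[
\exp\Big\{-\Big(\frac{\pi^2}{72}+o(1)\Big)\frac{n^2}{m_n}\Big\},
\]
and given stability, half of the arguments accumulate at $\pm\pi/2$. If $m_n/n\to\infty$, it is $2^{-n+o(n)}$, as for independent arguments. The half-plane problem for one Ginibre matrix is the subject of the recent preprint arXiv:2612.26139.

\vspace{6pt}
\noindent{\bf Remark 2.} The minimization in \eqref{Ig} is Schr\"odinger's problem, also called entropic optimal transport. It arose from the large deviations of independent Brownian particles with prescribed starting points, and its small-time limit is quadratic transport. See L\'eonard (2014). Transport costs also occur in the rate functions of the permanental processes of Berman (2013) and Hultgren (2016).

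\vspace{6pt}
\noindent{\bf Remark 3.} Each $I_\gamma$ vanishes only at $\mu$, in agreement with Chang and Qi (2017). Since $I_\gamma=\infty$ outside $\M$, deviations of the moduli are superexponentially unlikely at speed $\tau_n$. We do not study their finer asymptotics, and the theorems do not cover bounded $m_n$.

\section{Proofs}\label{proof}

For $\gamma>0$ we compute exponential moments by a limit theorem of Szeg\H{o} type. For $\gamma=0$ we order the eigenvalues by modulus and treat them as a Coulomb gas on a long cylinder. The usual error term of order $n\log n$ would be too large when $m_n$ is close to $n$. Ordering allows us to replace it by $n\log(n/m_n)$.

Throughout, $m=m_n$, $\lambda=n/m$, and $n$ is large. For a measure $\beta$ on $\T$ let $\hat\beta(\ell)=\int e^{-i\ell\theta}\beta(d\theta)$. We use three known results.

\vspace{6pt}
\noindent{\bf Result 1.} For real $f\in C(S)$ and $\rho\in\mathcal P(S)$ let
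\[
\Lambda(f)=\limsup_{n\to\infty}\frac1{\tau_n}\log\E\, e^{\tau_n\int f d\mu_n},\qquad
\Lambda^*(\rho)=\sup_{f}\Big\{\int f\,d\rho-\Lambda(f)\Big\}.
\]
The large deviation upper bound holds with rate function $\Lambda^*$. If the upper limit is a limit for every $f$ and $\Lambda$ is Gateaux differentiable, the lower bound holds as well. These are Theorem 4.5.3 and Corollary 4.6.14 of Dembo and Zeitouni (1998), applied to signed measures on $S$. Exponential tightness is automatic because $\mathcal P(S)$ is compact.

\vspace{6pt}
\noindent{\bf Result 2.} Convolutions of log-concave densities are log-concave. There is an absolute constant $c_0>0$ such that a log-concave density on $\R$ with mean $b$ and variance $t$ is at least $c_0/\sqrt t$ on $[b,b+c_0\sqrt t]$. See Section 5, in particular Theorem 5.14, of Lov\'asz and Vempala (2007).

\vspace{6pt}
\noindent{\bf Result 3.} Every probability measure $\beta$ on $\T$ satisfies $W_2(\sigma,\beta)^2=2\sum_{\ell\ge1}|\hat\beta(\ell)|^2/\ell^2$. See Graham (2020).

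\vspace{6pt}
Put $r(y)=\sqrt{y/(1-y)}$ and $h(y)=4y(1-y)$. The map $y\mapsto r(y)$ sends Lebesgue measure on $(0,1)$ to $\nu$, and $a(r(y))^2=h(y)$. By Result 3,
\begin{equation}\label{I0F}
I_0(\rho)=\sum_{\ell\ge1}\frac1{\ell^2}\int_0^1h(y)\,|\hat\rho_{r(y)}(\ell)|^2\,dy<\infty,\qquad\rho\in\M.
\end{equation}

We next rewrite \eqref{jpdf} in the coordinates $z=e^{u+i\theta}$. By \eqref{weight}, $w_m(e^u)$ is the $m$-fold convolution of $(1+e^{2u})^{-n-1}$. The beta integral then shows that, for a constant $C_{n,m}$ and every real $x\in(0,n+1)$,
\[
q_x(u)=C_{n,m}\,e^{2xu-\kappa(x)}w_m(e^u),\qquad \kappa(x)=m\log\big(\Gamma(x)\Gamma(n+1-x)\big),
\]
is a probability density on $\R$. It is a convolution power of a log-concave density, so it is log-concave. Its Laplace transform is
\begin{equation}\label{laplace}
\int e^{2vu}q_x(u)\,du=e^{\kappa(x+v)-\kappa(x)},\qquad 0<x+v<n+1.
\end{equation}
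Hence its mean is $b_x=\kappa'(x)/2$ and its variance is $t_x=\kappa''(x)/4$. Note that $db_x/dx=2t_x$.

The digamma function satisfies $1/x\le\psi'(x)\le1/x+1/x^2$. Therefore
\begin{equation}\label{tb}
\frac{m}{(n+1)\,h(\frac x{n+1})}\le t_x\le\frac{2m}{(n+1)\,h(\frac x{n+1})},\qquad1\le x\le n.
\end{equation}
Since $h\le1$, it follows that
\begin{equation}\label{gap}
t_x\ge\frac1{2\lambda},\qquad b_k-b_j\ge\frac{k-j}\lambda\quad(1\le j<k\le n).
\end{equation}
Using also $\psi(x)=\log x+O(1/x)$, we have
\begin{equation}\label{bulk}
\frac{b_x}m\to\log r(y)\quad\mbox{and}\quad\lambda t_x\to\frac1{h(y)}\qquad\mbox{whenever }\frac xn\to y\in(0,1).
\end{equation}

The functions $\phi_j(\theta,u)=e^{ij\theta}\sqrt{q_j(u)}$, $1\le j\le n$, are orthonormal for $\sigma(d\theta)du$. With respect to this measure, \eqref{jpdf} becomes $|\det(\phi_j(\theta_k,u_k))|^2/n!$. For bounded $g\ge0$ on $S$ define the Hermitian matrix $G(g)$ by
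\[
G(g)_{jk}=\int g(\theta,e^{u/m})\,\phi_j(\theta,u)\overline{\phi_k(\theta,u)}\,\sigma(d\theta)du .
\]
Its eigenvalues lie in $[\inf g,\sup g]$, and Andr\'eief's identity gives
\begin{equation}\label{andreief}
\E\prod_{j=1}^ng(\boldsymbol\theta_j,|\mathbf z_j|^{1/m})=\det G(g).
\end{equation}

Let $J\subset\{1,\dots,n\}$ be a set of consecutive integers, and let $G_J(g)$ be the corresponding principal submatrix. Vandermonde's formula reads $\det(z_k^j)_{j,k\in J}=\prod_kz_k^k\prod_{j<k}(1-z_j/z_k)$. Applying Andr\'eief's identity to $G_J(g)$ and ordering the $u_j$, we get
\begin{equation}\label{ordered}
\det G_J(g)=\int_{u_j\ \mathrm{increasing}}e^{U_J}\prod_{j\in J}g(\theta_j,e^{u_j/m})\,q_j(u_j)\,\sigma(d\theta_j)du_j,
\end{equation}
where
\[
U_J=\sum_{j<k,\ j,k\in J}\log\big|1-e^{u_j-u_k+i(\theta_j-\theta_k)}\big|^2 .
\]
Write $U=U_{\{1,\dots,n\}}$. By the same calculation, the eigenvalues labelled by increasing modulus have density $e^U\prod_jq_j(u_j)$ on $\{u_1<\dots<u_n\}$.

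Our first lemma uses the moment method of Kac, Murdock and Szeg\H{o} (1953). For Ginibre products, a Gaussian factor like the one in \eqref{entry} below appears at the edge of the spectrum in Ma and Meng (2026).

\begin{lemma}\label{lem1}
Let $0<\gamma\le\infty$. If $g$ is continuous and strictly positive on $S$, or if $g=1_A$, then
\[
\lim_{n\to\infty}\frac1n\log\det G(g)=\int\log P_\gamma g\,d\mu .
\]
\end{lemma}

\noindent{\it Proof.} Write $G=G(g)$ and $\hat g(\ell,r)=\int g(\theta,r)e^{-i\ell\theta}\sigma(d\theta)$. We have
\[
\sqrt{q_jq_k}=\exp\Big\{\kappa\Big(\frac{j+k}2\Big)-\frac{\kappa(j)+\kappa(k)}2\Big\}\,q_{(j+k)/2}.
\]
By Taylor's formula there is an $x$ between $j$ and $k$ such that
\begin{equation}\label{entry}
G_{jk}=e^{-t_x(k-j)^2/2}\int\hat g(k-j,e^{u/m})\,q_{(j+k)/2}(u)\,du .
\end{equation}
Since $\lambda$ is bounded, \eqref{gap} gives a constant $c_1>0$ with
\begin{equation}\label{decay}
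|G_{jk}|\le\|g\|_\infty\,e^{-c_1(k-j)^2}.
\end{equation}

Suppose that $j/n\to y\in(0,1)$ and that $k-j=\ell$ is fixed. By \eqref{bulk}, under $q_{(j+k)/2}$ the variable $u/m$ has mean tending to $\log r(y)$ and variance $O(1/(mn))$. Also $t_x\to\gamma/h(y)$. Therefore
\[
G_{jk}\to e^{-\gamma\ell^2/(2h(y))}\,\hat g(\ell,r(y)),
\]
where the exponential is read as $1$ if $\ell=0$. The limit is the $\ell$-th Fourier coefficient of $P_\gamma g(\cdot,r(y))$.

Fix $p\ge1$, and expand $(G^p)_{jj}$ as a sum over closed paths with steps $\ell_1+\dots+\ell_p=0$. By \eqref{decay} and dominated convergence,
\[
(G^p)_{jj}\to\int_\T\big(P_\gamma g(\theta,r(y))\big)^p\,\sigma(d\theta).
\]
Taking $j=\lceil ny\rceil$ and integrating over $y$ gives $n^{-1}\operatorname{tr}G^p\to\int(P_\gamma g)^p\,d\mu$. The lemma follows by polynomial approximation of the logarithm, provided that $P_\gamma g$ and the eigenvalues of $G$ are bounded away from zero. This is clear when $g$ is continuous and strictly positive.

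Let $g=1_A$, and put $c=\sigma(A)\min p_\gamma>0$. By the semigroup property, $p_t*1_A\ge c$ for all $t\in[\gamma,\infty]$. In particular $P_\gamma g\ge c$. Fix $L\ge1$, and let $e_n$ be the least eigenvalue of all the blocks $G_J$ with $J$ a set of at most $L$ consecutive indices.

Any sequence of such sets has a subsequence along which $|J|$ is constant and $(\min J)/n\to y\in[0,1]$. Along it, $t_x\to t:=\gamma/h(y)\in[\gamma,\infty]$ uniformly for $x\in[\min J,\max J]$. This follows from \eqref{bulk} if $0<y<1$, and from \eqref{tb} if $y\in\{0,1\}$. By \eqref{entry}, $G_J$ converges to a Toeplitz matrix with symbol $p_t*1_A\ge c$. Hence $\liminf e_n\ge c$.

Now let $v\in\mathbb C^n$ be a unit vector. For $s\in\mathbb Z$, let $v^{(s)}$ agree with $v$ on the indices in $\{s+1,\dots,s+L\}$ and vanish elsewhere. By \eqref{decay},
\[
e_n\le\frac1L\sum_s\langle v^{(s)},Gv^{(s)}\rangle
=\sum_{j,k}\Big(1-\frac{|j-k|}L\Big)_+\bar v_jG_{jk}v_k
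\le\langle v,Gv\rangle+\frac1L\sum_{\ell\in\mathbb Z}|\ell|e^{-c_1\ell^2}.
\]
Choosing $L$ large shows that all eigenvalues of $G$ are at least $c/2$ for large $n$.
\hfill$\blacksquare$

\vspace{8pt}
In the next two lemmas $\gamma=0$. Thus $m\to\infty$, $\lambda\to\infty$ and $\tau_n=n\lambda$. We adapt two standard devices for Coulomb gases: regularizing the interaction for the upper bound, and applying Jensen's inequality to a product measure for the lower bound. Both use the expansion
\begin{equation}\label{series}
\log|1-w|^2=-\sum_{\ell\ge1}\frac2\ell\re w^\ell,\qquad|w|<1.
\end{equation}

\begin{lemma}\label{lem2}
Let $\gamma=0$, and let
\begin{equation}\label{test}
f(\theta,r)=f_0(r)+2\re\sum_{\ell=1}^Lf_\ell(\log r)e^{i\ell\theta},
\end{equation}
where $f_0\in C[0,\infty]$ is real and $f_1,\dots,f_L\in C_c^\infty(\R;\mathbb C)$. Then
\[
\Lambda(f)\le\int f_0\,d\nu+V(f),\qquad\mbox{where}\quad V(f)=\frac12\sum_{\ell=1}^L\ell^2\int_\R|f_\ell(v)|^2dv .
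\]
\end{lemma}

\noindent{\it Proof.} By \eqref{andreief}, we must bound $\det G(e^{\lambda f})$. Fix $\delta\in(0,1/2)$ and $\eps>0$, and let $J=\{j:\delta n\le j\le(1-\delta)n\}$. The Hadamard--Fischer inequality for positive definite matrices gives
\begin{equation}\label{fischer}
\det G(e^{\lambda f})\le e^{(2\delta n+2)\lambda\|f\|_\infty}\det G_J(e^{\lambda f}).
\end{equation}
We bound the integrand in \eqref{ordered} pointwise. Below, $j$ and $k$ range over $J$, the $u_j$ are increasing, and $\eta_j=|u_j-b_j|$.

We first regularize $U_J$. For $|w|<1$ and $s\le0$,
\[
\frac d{ds}\log|1-e^sw|^2=2-2\re\frac1{1-e^sw}\le2-\frac2{1+|w|}\le2|w| .
\]
Thus $\log|1-w|^2\le\log|1-e^{-\eps}w|^2+2\eps|w|$. By \eqref{series},
\begin{equation}\label{reg}
U_J\le-\sum_{\ell\ge1}\frac{e^{-\eps\ell}}\ell\,\mathcal E_\ell+n\log\frac1{1-e^{-\eps}}+2\eps\sum_{j<k}e^{u_j-u_k},
\end{equation}
where $\mathcal E_\ell=\sum_{j,k}e^{-\ell|u_j-u_k|}e^{i\ell(\theta_j-\theta_k)}$ includes the diagonal terms. For $j<k$, the ordering and \eqref{gap} give
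\[
u_k-u_j\ge\max\{0,\ (k-j)/\lambda-2\max(\eta_j,\eta_k)\}.
\]
Since $\sum_{d\ge1}\min\{1,e^{2\eta-d/\lambda}\}\le\lambda(1+2\eta)$ for $\eta\ge0$, we obtain
\begin{equation}\label{pairs}
\sum_{j<k}e^{u_j-u_k}\le2\lambda\sum_j(1+2\eta_j).
\end{equation}

Next we absorb the angular part of $f$ into the terms $\mathcal E_\ell$. On the Sobolev space $H^1(\R)$ consider the inner product
\[
\langle F,\Phi\rangle_\ell=\frac1{2\ell}\int\big(F'\overline{\Phi'}+\ell^2F\overline\Phi\big)\,du .
\]
Integration by parts gives $\langle F,e^{-\ell|\cdot-u|}\rangle_\ell=F(u)$. Hence $\Phi_\ell=\sum_je^{-i\ell\theta_j}e^{-\ell|\cdot-u_j|}$ has $\|\Phi_\ell\|_\ell^2=\mathcal E_\ell$, and in particular $\mathcal E_\ell\ge0$. For $1\le\ell\le L$ put $F_\ell(u)=f_\ell(u/m)$. Then
\[
2\lambda\re\sum_jF_\ell(u_j)e^{i\ell\theta_j}=2\lambda\re\langle F_\ell,\Phi_\ell\rangle_\ell
\le\frac{e^{-\eps\ell}}\ell\,\mathcal E_\ell+e^{\eps\ell}\lambda^2\ell\,\|F_\ell\|_\ell^2,
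\]
and a change of variable gives
\[
\lambda^2\ell\,\|F_\ell\|_\ell^2=\frac{n\lambda}2\int\big(\ell^2|f_\ell|^2+m^{-2}|f_\ell'|^2\big)\,dv .
\]

For the radial part, note that $v\mapsto f_0(e^v)$ is bounded and uniformly continuous. As $m\to\infty$, for large $n$ we have $f_0(e^{u_j/m})\le f_0(e^{b_j/m})+\eps+\eps\eta_j$ for all $j$ and $u_j$. Combining these bounds with \eqref{reg} and \eqref{pairs} yields
\begin{equation}\label{pointwise}
\begin{split}
U_J+\lambda\sum_jf(\theta_j,e^{u_j/m})\le{}& n\lambda\big(e^{\eps L}V(f)+5\eps+o(1)\big)\\
&+\lambda\sum_jf_0(e^{b_j/m})+9\eps\lambda\sum_j\eta_j ,
\end{split}
\end{equation}
where $o(1)$ does not depend on the configuration.

Insert \eqref{pointwise} in \eqref{ordered} and drop the ordering constraint. The integral then factorizes. Since $\lambda=o(n)$, we may use \eqref{laplace} with $2v=\pm9\eps\lambda$. Taylor's formula and \eqref{tb} give, for large $n$,
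\[
\int e^{9\eps\lambda|u-b_j|}q_j(u)\,du\le2e^{C_\delta\eps^2\lambda},\qquad j\in J,
\]
where $C_\delta$ depends only on $\delta$. By \eqref{fischer} and \eqref{bulk},
\[
\Lambda(f)\le e^{\eps L}V(f)+5\eps+C_\delta\eps^2+\int_\delta^{1-\delta}f_0(r(y))\,dy+2\delta\|f\|_\infty .
\]
Let $\eps\to0$ and then $\delta\to0$.
\hfill$\blacksquare$

\begin{lemma}\label{lem3}
Let $\gamma=0$ and $\rho\in\M$. Let $\mathcal O$ be an open neighborhood of $\rho$, and let $D\subset\T$ be an open set containing the support of the angular marginal of $\rho$. Then
\[
\liminf_{n\to\infty}\frac1{n\lambda}\log\PP\big(\mu_n\in\mathcal O,\ \boldsymbol\theta_j\in D\mbox{ for all }j\big)\ge-I_0(\rho).
\]
\end{lemma}

\noindent{\it Proof.} We restrict $u=(u_1,\dots,u_n)$ to the box $K=\prod_j[b_j,b_j+\lambda^{-2}]$. By \eqref{gap}, every $u\in K$ satisfies
\begin{equation}\label{spacing}
u_k-u_j\ge(1-1/\lambda)(b_k-b_j)>0,\qquad j<k .
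\end{equation}
For large $n$, \eqref{gap} gives $\lambda^{-2}\le c_0\sqrt{t_j}$ for all $j$, and \eqref{tb} gives $\prod_jt_j\le(mn)^n/(n!)^2\le(e^2/\lambda)^n\le1$. Result 2 now shows that
\begin{equation}\label{box}
\int_K\prod_jq_j(u_j)\,du_j\ge(c_0\lambda^{-2})^n=e^{-o(n\lambda)}.
\end{equation}

We claim that, uniformly in $u\in K$, $1\le j\le n$ and $\ell\ge1$,
\begin{equation}\label{row}
\sum_{k\ne j}e^{-\ell|u_k-u_j|}\le\frac\lambda\ell\big(h(j/n)+o(1)\big).
\end{equation}
Fix $\delta>0$. The function $h$ is $4$-Lipschitz on $[0,1]$. So for $|k-j|\le\delta n$, \eqref{tb} and \eqref{spacing} give
\[
|u_k-u_j|\ge\frac{(2-o(1))\,|k-j|}{\lambda\,(h(j/n)+5\delta)} .
\]
As $\sum_{d\ge1}e^{-sd}\le1/s$, these indices contribute at most $(1+o(1))(\lambda/\ell)(h(j/n)+5\delta)$. For the other indices we use $|u_k-u_j|\ge|k-j|/(2\lambda)$. They contribute at most $(4\lambda/\ell)e^{-(\delta n-1)/(2\lambda)}$, which is $o(1)\lambda/\ell$ because $n/\lambda=m\to\infty$. Since $\delta$ is arbitrary, \eqref{row} follows.

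Now fix $u\in K$. All estimates below are uniform in $u$. Let $\beta_j$ be the convolution of $n\int_{(j-1)/n}^{j/n}\rho_{r(y)}\,dy$ with the uniform law on $[-1/\lambda,1/\lambda]$. Then
\begin{equation}\label{trial}
\frac{d\beta_j}{d\sigma}\le\pi\lambda,\qquad|\hat\beta_j(\ell)|^2\le n\int_{(j-1)/n}^{j/n}|\hat\rho_{r(y)}(\ell)|^2\,dy .
\end{equation}
Let $\beta=\beta_1\otimes\dots\otimes\beta_n$, and let
\[
B=\Big\{\theta\in D^n:\ \frac1n\sum_j\delta_{(\theta_j,\,e^{u_j/m})}\in\mathcal O\Big\}.
\]
For $F\in C(S)$, the average $n^{-1}\sum_jF(\theta_j,e^{u_j/m})$ has variance $O(1/n)$ under $\beta$. Its mean tends to $\int F\,d\rho$, by \eqref{bulk} and the uniform continuity of $F$. Moreover $\beta(D^n)=1$ for large $n$. Hence $\beta(B)\to1$.

By \eqref{series} and independence,
\begin{align*}
-\int U\,d\beta&=\sum_{\ell\ge1}\frac2\ell\sum_{j<k}e^{-\ell(u_k-u_j)}\re\big(\hat\beta_j(\ell)\overline{\hat\beta_k(\ell)}\big)\\
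&\le\sum_{\ell\ge1}\frac1\ell\sum_j|\hat\beta_j(\ell)|^2\sum_{k\ne j}e^{-\ell|u_k-u_j|}
\ \le\ n\lambda\big(I_0(\rho)+o(1)\big).
\end{align*}
The last step uses \eqref{row}, \eqref{trial} and \eqref{I0F}. Also $U\le2\sum_{j<k}e^{u_j-u_k}\le2n\lambda$ by \eqref{row}. Since $2n\lambda-U\ge0$,
\[
\frac1{\beta(B)}\int_B(2n\lambda-U)\,d\beta\le\frac1{\beta(B)}\int(2n\lambda-U)\,d\beta\le n\lambda\big(2+I_0(\rho)+o(1)\big).
\]
Therefore \eqref{trial} and Jensen's inequality give
\[
\int_Be^U\,d\sigma^{\otimes n}\ge(\pi\lambda)^{-n}\beta(B)\exp\Big\{\frac1{\beta(B)}\int_BU\,d\beta\Big\}\ge e^{-n\lambda(I_0(\rho)+o(1))}.
\]
By \eqref{spacing}, $K$ lies in the region where the ordered eigenvalues have density $e^U\prod_jq_j(u_j)$. Integrating over $u\in K$ and using \eqref{box} proves the lemma.
\hfill$\blacksquare$

\vspace{8pt}
\noindent{\it Proof of Theorem~\ref{thm1}.} First let $\gamma>0$. By \eqref{andreief} and Lemma~\ref{lem1}, $\Lambda(f)$ exists as a limit and equals $\int\log P_\gamma e^f\,d\mu$. This functional is Gateaux differentiable, with derivative $\int P_\gamma(Fe^f)/P_\gamma e^f\,d\mu$ in the direction $F$. By Result 1, it remains to show that $\Lambda^*=I_\gamma$.

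For $g$ as in Lemma~\ref{lem1}, define
\[
Q_g(d\zeta,d\zeta')=\frac{g(\zeta')}{P_\gamma g(\zeta)}\,R_\gamma(d\zeta,d\zeta').
\]
This is a probability measure with first marginal $\mu$. If $Q$ has marginals $\mu$ and $\rho$, and $\rho(g>0)=1$, then
\begin{equation}\label{chain}
H(Q\,|\,R_\gamma)=H(Q\,|\,Q_g)+\int\log g\,d\rho-\int\log P_\gamma g\,d\mu .
\end{equation}
Taking $g=e^f$ shows that $\sup_\rho\{\int f\,d\rho-I_\gamma(\rho)\}=\Lambda(f)$. The function $I_\gamma$ is convex and lower semicontinuous, because $H(\cdot\,|\,R_\gamma)$ has these properties and $\mathcal P(S\times S)$ is compact. The Fenchel--Moreau theorem gives $\Lambda^*=I_\gamma$.

Now let $\gamma=0$. Lemma~\ref{lem3} with $D=\T$ gives the lower bound. By Result 1 and Lemma~\ref{lem2}, the upper bound follows once we show that
\begin{equation}\label{dual}
I_0(\rho)=\sup_f\Big\{\int f\,d\rho-\int f_0\,d\nu-V(f)\Big\},
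\end{equation}
where $f$ ranges over the functions \eqref{test}. If $\rho\notin\M$, the supremum is infinite, as one sees by taking $f=f_0$. If $\rho\in\M$, substitute $r=e^v$, so that $\nu(dr)=\frac12a(r)^2dv$. The expression in braces becomes
\[
\sum_{\ell=1}^L\int_\R\Big(a(e^v)^2\re\big(f_\ell(v)\overline{\hat\rho_{e^v}(\ell)}\big)-\frac{\ell^2}2|f_\ell(v)|^2\Big)\,dv .
\]
The $\ell$-th term is maximized over $L^2(\R)$ by $f_\ell(v)=a(e^v)^2\hat\rho_{e^v}(\ell)/\ell^2$, with value $\ell^{-2}\int a(r)^2|\hat\rho_r(\ell)|^2\nu(dr)$. Since $C_c^\infty$ is dense in $L^2$, \eqref{dual} follows from \eqref{I0F}. Formula \eqref{dual} also shows that $I_0$ is lower semicontinuous. All the rate functions are good because $\mathcal P(S)$ is compact.
\hfill$\blacksquare$

\vspace{8pt}
\noindent{\it Proof of Theorem~\ref{thm2}.} We have $\Omega_n=\{\mu_n\in\mathcal F\}$, where $\mathcal F=\{\rho:\rho(A\times[0,\infty])=1\}$ is closed. We show that $\rho^*$ is the unique minimizer of $I_\gamma$ on $\mathcal F$, that $-I_\gamma(\rho^*)$ is the stated constant, and that
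\begin{equation}\label{hole}
\lim_{n\to\infty}\tau_n^{-1}\log\PP(\Omega_n)=-I_\gamma(\rho^*).
\end{equation}

Let $\gamma>0$. By \eqref{chain} with $g=1_A$, the minimum of $I_\gamma$ on $\mathcal F$ is $-\int\log P_\gamma1_A\,d\mu$. It is attained only at the second marginal of $Q_{1_A}$, which equals $\rho^*$ because $R_\gamma$ is symmetric. Then \eqref{hole} follows from \eqref{andreief} and Lemma~\ref{lem1}.

Let $\gamma=0$. Every probability measure $\beta$ carried by $A$ satisfies
\[
W_2(\sigma,\beta)^2\ge\int_\T\operatorname{dist}(\theta,A)^2\,\sigma(d\theta)=\frac{\alpha^3}{3\pi}.
\]
Almost every $\theta$ has a unique nearest point in $A$. So equality holds exactly when $\beta$ is the image of $\sigma$ under the nearest point map, that is, $\beta=1_A\sigma+\frac\alpha{2\pi}(\delta_\alpha+\delta_{-\alpha})$. Since $\int a^2d\nu=\int_0^1h(y)\,dy=2/3$, the unique minimizer of $I_0$ on $\mathcal F$ is $\rho^*$, and $I_0(\rho^*)=\alpha^3/(9\pi)$.

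The upper bound in \eqref{hole} now follows from Theorem~\ref{thm1}. For the lower bound, take $\alpha'\in(\alpha,\pi)$. Apply Lemma~\ref{lem3} to the minimizer for $\alpha'$, with $\mathcal O=\mathcal P(S)$ and $D=(\alpha,2\pi-\alpha)$, and then let $\alpha'\downarrow\alpha$.

Finally, for any $\gamma$, let $\mathcal O$ be an open neighborhood of $\rho^*$. The set $\mathcal F\setminus\mathcal O$ is compact and does not contain $\rho^*$, so $\inf_{\mathcal F\setminus\mathcal O}I_\gamma>I_\gamma(\rho^*)$. Theorem~\ref{thm1} and \eqref{hole} give $\PP(\mu_n\notin\mathcal O\mid\Omega_n)\to0$.
\hfill$\blacksquare$

\section*{References}

{\small
\bib Adhikari, K., Reddy, N. K., Reddy, T. R. and Saha, K. (2016). Determinantal point processes in the plane from products of random matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 16--46.

\bib Ben Arous, G. and Zeitouni, O. (1998). Large deviations from the circular law. {\it ESAIM Probab. Statist.} 2, 123--134.

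\bib Berman, R. J. (2013). Statistical mechanics of permanents, real Monge--Amp\`ere equations and optimal transport. arXiv:1302.4045.

\bib Chang, S., Li, D. and Qi, Y. (2018). Limiting distributions of spectral radii for product of matrices from the spherical ensemble. {\it J. Math. Anal. Appl.} 461, 1165--1176.

\bib Chang, S. and Qi, Y. (2017). Empirical distribution of scaled eigenvalues for product of matrices from the spherical ensemble. {\it Statist. Probab. Lett.} 128, 8--13.

\bib Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.

\bib G\"otze, F., K\"osters, H. and Tikhomirov, A. (2015). Asymptotic spectra of matrix-valued functions of independent random matrices and free probability. {\it Random Matrices Theory Appl.} 4, 1550005.

\bib Graham, C. (2020). Irregularity of distribution in Wasserstein distance. {\it J. Fourier Anal. Appl.} 26, article 75.

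\bib Hardy, A. (2012). A note on large deviations for 2D Coulomb gas with weakly confining potential. {\it Electron. Commun. Probab.} 17, no. 19.

\bib Hultgren, J. (2016). Permanental point processes on real tori, theta functions and Monge--Amp\`ere equations. arXiv:1604.05645.

\bib Jiang, T. and Qi, Y. (2019). Empirical distributions of eigenvalues of product ensembles. {\it J. Theoret. Probab.} 32, 353--394.

\bib Kac, M., Murdock, W. L. and Szeg\H{o}, G. (1953). On the eigen-values of certain Hermitian forms. {\it J. Rational Mech. Anal.} 2, 767--800.

\bib Krishnapur, M. (2009). From random matrices to random analytic functions. {\it Ann. Probab.} 37, 314--346.

\bib L\'eonard, C. (2014). A survey of the Schr\"odinger problem and some of its connections with optimal transport. {\it Discrete Contin. Dyn. Syst.} 34, 1533--1574.

\bib Liu, D.-Z. and Wang, Y. (2019). Phase transitions for infinite products of large non-Hermitian random matrices. arXiv:1912.11910.

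\bib Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\it Random Structures Algorithms} 30, 307--358.

\bib Ma, Y. and Meng, X. (2026). From Gaussian to Gumbel: extreme eigenvalues of complex Ginibre products with exact rates. arXiv:2604.13134.

\bib {\it What is the probability that all eigenvalues of a Ginibre matrix lie in a half-plane, and how are they distributed?} (2026). Preprint, arXiv:2612.26139.

\bib Zeng, X. (2016). Eigenvalues distribution for products of independent spherical ensembles. {\it J. Phys. A} 49, 235201.
\par}

\end{document}
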